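\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sharp Weak Oracle Properties and a Computational Gap for Optimal Treatment Decision with NP-Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ssl} proved a weak oracle property for the coefficients of an optimal treatment regime when the propensity score is sparse logistic and the baseline model is misspecified. Their result needs the sparsity $s_\alpha$ of the propensity score and the sparsity $s_\beta$ of the regime to be below $\sqrt n$. It also needs irrepresentable-type conditions and strong signals in both nuisance models. Two questions remain: (i) how accurately can the regime be estimated and its variables selected without these requirements; (ii) how much computation does this accuracy cost?

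For sub-Gaussian designs and an unrestricted baseline function, we show that the minimax $L_2$ rate is $\sqrt{s_\beta\log p/n}+s_\alpha\log p/n$. The smallest signal that permits sign consistency has order $\sqrt{\log p/n}+s_\alpha\log p/n$. A single estimator attains both, with sparsities up to a constant multiple of $n/\log p$. The lower bounds hold when $\max(s_\alpha,s_\beta)\le p^{1/3}$. We also give convex estimators that trade computation for accuracy, and nearly matching lower bounds for statistical query algorithms and low-order statistics. For $s_\alpha=n^{2/3}$, $s_\beta=n^{1/3}$ and $p=n^3$, the minimax rate is $n^{-1/3}$, whereas polynomially many queries cannot improve on $n^{-1/6}$, up to logarithms.
\end{abstract}

\section{Introduction}

Patients differ in their response to treatment, and a treatment regime uses their covariates to decide who should receive which option. Regimes can be learned by modeling the treatment contrast, as in $A$-learning \citep{murphy}, or by maximizing an estimate of the mean outcome \citep{zhao}. When the covariates outnumber the patients, one must also find the few that matter for the decision. In an observational study this has to be done while adjusting for confounders, whose effect on the outcome may be too complicated to estimate.

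Penalized methods for this purpose were studied by \citet{qian} and \citet{lu}. \citet{ssl} allowed the dimension $p$ to be of non-polynomial (NP) order, the propensity score to be estimated and the conditional mean model to be wrong. Their Theorem 1 gives a local minimizer that is sign consistent and converges in $L_\infty$, which is the weak oracle property. It assumes $s_\alpha,s_\beta=O(n^{l})$ with $l<1/2$, a sparse least false parameter for the conditional mean, minimal signal conditions on all three parameters, and several irrepresentable-type conditions. Later work developed a doubly robust Dantzig selector \citep{sfsl} and inference for the coefficients \citep{jeng,liang,wu}.

Write $\ell=\log p/n$. There are two general ways to control the effect of an estimated propensity score. Orthogonal learners \citep{nie,foster,kennedy} make it enter through a product of nuisance errors. If the baseline cannot be estimated consistently, one factor does not vanish, and such bounds give the $L_2$ rate
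\begin{equation}\label{old1}
\sqrt{s_\beta\ell}+\sqrt{s_\alpha\ell}.
\end{equation}
Calibration and balancing \citep{tan,ws,lww} remove the first-order error for a low-dimensional target. In particular, \citet{ws} obtain a remainder of order about $s_\alpha\ell$ with no outcome model. In a related covariate shift problem, \citet{zhou} treat a high-dimensional target by calibrating one coordinate at a time and then thresholding. A coordinatewise bound pays the remainder on every active coordinate, which in our model leads to
\begin{equation}\label{old2}
\sqrt{s_\beta\ell}+\sqrt{s_\beta}\,s_\alpha\ell.
\end{equation}
Minimax rates for treatment contrasts are available under smoothness assumptions \citep{kbrw,ln}. We know of no corresponding result for the sparse model with an unrestricted baseline.

In this paper, we show that neither \eqref{old1} nor \eqref{old2}, nor their minimum, is optimal. The minimax rate is
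\[
\sqrt{s_\beta\ell}+s_\alpha\ell ,
\]
so the whole vector pays the remainder only once. The estimator that attains it has the weak oracle property as soon as the nonzero coefficients exceed a multiple of $\sqrt\ell+s_\alpha\ell$, and no method can work with signals of smaller order. None of the four assumptions listed above is needed. We then show that the improvement in $L_2$ has a computational price. Convex programs of size $p^{O(k)}$ replace the factor $\sqrt{s_\beta}$ in the second term of \eqref{old2} by $\sqrt{s_\beta/k}$, and two standard restricted models of computation cannot do appreciably better.

Our correction starts from the idea of \citet{ws} of balancing against an auxiliary sample. The new step is to make the correction hold with exponentially small failure probability, for weights that may depend on the whole design. This allows it to be applied in exponentially many directions at once. Recovering a vector from directional estimates is familiar in robust mean estimation \citep{lm}. Sparse mixtures that produce a term $s\log p/n$ are due to \citet{ren} and \citet{cg}. Our computationally hard instances resemble sparse canonical correlation analysis \citep{gmz}. \citet{xh} found computational barriers for testing linear functionals in sparse regression, and \citet{ding} found a similar trade-off in sparse principal component analysis.

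Section 2 describes the method. Section 3 gives the weak oracle property and the matching lower bounds. Section 4 studies computation, Section 5 treats the value function, and Section 6 concludes. The main proofs are in the Appendix.

\section{Method}

We observe $2n$ independent copies $(x_i,A_i,Y_i)$ of $(X,A,Y)$. Here $X\in\mathbb R^p$ may include a constant, and $A\in\{0,1\}$. The model is
\begin{equation}\label{model}
Y=h_0(X)+A\beta_0^TX+e,\qquad \E(e\mid X,A)=0,\qquad \Pr(A=1\mid X)=\pi(X^T\alpha_0),
\end{equation}
where $\pi(u)=1/(1+e^{-u})$ and $h_0$ is unspecified. Under consistency and no unmeasured confounding, the optimal regime is $I(\beta_0^Tx>0)$. Let $M_\beta=\supp(\beta_0)$ and $\beta_{\min}=\min_{j\in M_\beta}|\beta_{0,j}|$, with $\beta_{\min}=\infty$ if $\beta_0=0$.

Let $\X=(x_1,\dots,x_n)^T$, with columns $x^j$, and $\hat\Sigma=\X^T\X/n$. For $g\in\mathbb R^n$ put $\|g\|_{n,q}=(n^{-1}\sum_i|g_i|^q)^{1/q}$. For any vector $g$, let $\|g\|_{(t)}=\max_{|D|\le t}\|g_D\|_2$. Let $g^{[t]}$ be $g$ with its $t$ largest entries in absolute value set to zero, ties being broken by index. The Hadamard product is denoted by $\circ$.

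In the first step we compute an estimator $\hat\alpha$ from observations $n+1,\dots,2n$. The default is
\begin{equation}\label{lasso}
\hat\alpha\in\arg\min_\alpha\ \frac1n\sum_{i>n}\{\log(1+e^{x_i^T\alpha})-A_ix_i^T\alpha\}+C_0\sqrt\ell\,\|\alpha\|_1 .
\end{equation}
For $i\le n$ define $S_i=2A_i-1$, $\hat\pi_i=\pi(x_i^T\hat\alpha)$, $w_i=\hat\pi_i(1-\hat\pi_i)$ and
\[
U_i=(A_i-\hat\pi_i)/w_i,\qquad \Gamma_i=U_iY_i,\qquad R_i=Y_i\exp(-S_ix_i^T\hat\alpha).
\]

In the second step we estimate weighted contrasts $\psi(g)=n^{-1}g^T\X\beta_0$. Fix $g\in\mathbb R^n$ and an integer $1\le t\le n$. Draw a uniformly random subset $F$ of $\{1,\dots,n\}$. Among vectors $\omega\in\mathbb R^n$ supported on $F$, minimize the convex function
\begin{equation}\label{balance}
\|\omega\|_{n,4}+\ell^{-1/2}\Big\|\frac1n\sum_{i\in F}\omega_ix_i-\frac1n\sum_{i\notin F}g^{[t]}_iR_ix_i\Big\|_\infty ,
\end{equation}
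taking the minimizer of least Euclidean norm. Put
\[
\hat\psi_F=\frac1n\sum_{i=1}^ng_i^{[t]}\Gamma_i-\frac2n\sum_{i\in F}\omega_iU_i .
\]
We define $\hat\psi_t(g)$ as the median of $\hat\psi_F$ over $8t+1$ independent draws of $F$.

In the third step we combine these estimates. Let
\[
\cN_k=\{a\in k^{-1/2}\mathbb Z^p:\|a\|_0\le k,\ \|a\|_2\le3/2\},\quad t_k=\lceil6k\log p\rceil,\quad \lambda_k=C_1(\sqrt{k\ell}+\eta),
\]
where $\eta$ measures the accuracy of $\hat\alpha$ (Condition \ref{pilot}). For nonempty $T\subset\{1,\dots,p\}$ and $a$ supported in $T$, let $g(T,a)=\X_T\hat\Sigma_{TT}^{-1}a_T$, using the Moore--Penrose inverse if necessary. Call a pair $(M,\beta)$ with $\supp(\beta)\subset M$ and $|M|\le s_\beta$ \emph{admissible} if
\begin{equation}\label{adm}
|\hat\psi_{t_k}\{g(T,a)\}-a^T\beta|\le\lambda_k
\end{equation}
for all $1\le k\le2s_\beta$, all $T\supset M$ with $1\le|T|\le2s_\beta$ and $|T\setminus M|\le k$, and all $a\in\cN_k$ supported in $T$. Our estimator $(\hat M,\hat\beta)$ is any admissible pair with the smallest $|M|$, or $(\emptyset,0)$ if there is none. This search is combinatorial; convex versions are given in Section 4.

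\section{Non-asymptotic weak oracle properties}

Fix a constant $K$, larger than a suitable absolute constant. The letters $c$ and $C$ denote positive constants depending only on $K$ and on the tuning constants. We take $C_0$ and $C_1$ sufficiently large and $c_0$ sufficiently small, all depending only on $K$.

\begin{cond}\label{class}
Model \eqref{model} holds, and
\begin{enumerate}
\item[(i)] $\E\exp\{(v^TX)^2/K^2\}\le2$ and $\E(v^TX)^2\ge K^{-2}$ for all unit vectors $v$;
\item[(ii)] $\|\alpha_0\|_2\le K$ and $\E Y^{12}\le K^{12}$;
\item[(iii)] $\|\alpha_0\|_0\le s_\alpha$ and $\|\beta_0\|_0\le s_\beta$, where $s_\alpha,s_\beta\ge1$, $p\ge n\ge3$ and $(s_\alpha+s_\beta)\ell\le c_0$.
\end{enumerate}
\end{cond}

Let $\cP$ be the class of laws satisfying Condition \ref{class}. Parts (i) and (ii) imply that $\|\beta_0\|_2$ is bounded. The baseline $h_0$ is restricted only through the moment bound.

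\begin{cond}\label{pilot}
For a number $\eta\le1$, with probability at least $1-K/n$,
\[
\sqrt\ell\,\|\hat\alpha-\alpha_0\|_1+\|\hat\alpha-\alpha_0\|_2^2\le\eta .
\]
\end{cond}

For the estimator \eqref{lasso}, Condition \ref{pilot} follows from Condition \ref{class} with $\eta=Cs_\alpha\ell$; see Lemma \ref{lemlasso}.

\subsection{Weak oracle properties}

\begin{thm}[Weak oracle property]\label{main}
Under Conditions \ref{class} and \ref{pilot}, the following hold with probability at least $1-C/n$.
\begin{enumerate}
\item[(a)] If $\beta_{\min}>4C_1(\sqrt\ell+\eta)$, then $\hat M=M_\beta$, $\sgn(\hat\beta)=\sgn(\beta_0)$ and
\[
\|\hat\beta-\beta_0\|_\infty\le4C_1(\sqrt\ell+\eta).
\]
\item[(b)] If $\beta_{\min}\ge8C_1\sqrt\ell$, then $|\hat M\triangle M_\beta|\le2\min\{s_\beta,\lfloor(8C_1\eta/\beta_{\min})^2\rfloor\}$.
\item[(c)] Whatever the value of $\beta_{\min}$, $\|\hat\beta-\beta_0\|_2\le4C_1(\sqrt{2s_\beta\ell}+\eta)$.
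\end{enumerate}
In particular, with \eqref{lasso} these statements hold uniformly over $\cP$ with $\eta=Cs_\alpha\log p/n$.
\end{thm}

\begin{remark}
The signal requirement in (a) does not involve $s_\beta$. For $s_\alpha\lesssim\sqrt{n/\log p}$ it is of order $\sqrt{\log p/n}$, as in a randomized trial with a known baseline. In (c), the rate of such a trial is retained up to $s_\alpha\asymp\sqrt{s_\beta n/\log p}$.
\end{remark}

\begin{remark}
\citet{ssl} use a fixed design, so the two sets of assumptions are not nested. Their minimal signal condition on $\alpha_0$ also makes the problem easier than it is over $\cP$, and Theorem \ref{main} can exploit this through $\eta$. For example, suppose that $\hat\alpha$ has the correct support and $L_\infty$ error $\varepsilon_n$ with $s_\alpha\varepsilon_n=O(1)$, as in their Theorem 1. Then the threshold in (a) is $O(\sqrt\ell+s_\alpha\varepsilon_n^2)$.
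\end{remark}

\subsection{Lower bounds}

Let $\cP_d$ consist of the laws in $\cP$ with $\beta_{\min}\ge d$. The infima below are over all estimators, including randomized ones.

\begin{thm}\label{lower}
Let $n,p,s_\alpha,s_\beta$ be as in Condition \ref{class}, with $\max(s_\alpha,s_\beta)\le p^{1/3}$. For all sufficiently large $n$:
\begin{enumerate}
\item[(a)] if $d\le c(\sqrt\ell+s_\alpha\ell)$, then $\inf_{\tilde M}\sup_{\cP_d}\Pr(\tilde M\ne M_\beta)\ge1/3$;
\item[(b)] for every $d>0$ and $j=\min[s_\beta,\lfloor\{s_\alpha\ell/(12d)\}^2\rfloor]$,
\[
\inf_{\tilde M}\sup_{\cP_d}\Pr(|\tilde M\triangle M_\beta|\ge j/2)\ge1/3;
\]
\item[(c)] $\inf_{\tilde\beta}\sup_{\cP}\Pr\{\|\tilde\beta-\beta_0\|_2\ge c(\sqrt{s_\beta\ell}+s_\alpha\ell)\}\ge1/3$.
\end{enumerate}
These bounds remain true if $e$ is required to be Gaussian and independent of $(X,A)$.
\end{thm}

Thus the signal threshold, the number of selection errors and the $L_2$ rate in Theorem \ref{main} are optimal up to constants.

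\subsection{Deviation}

Call $g\in\mathbb R^n$ \emph{$t$-regular} if
\[
\|g\|_{(m)}^2\le Lm\log(en/m)\quad\text{for all }t\le m\le n,
\]
where $L$ is the constant in Lemma \ref{lemreg}. Apart from its $t$ largest entries, such a vector has the size of a sub-Gaussian sample. All our upper bounds rest on the next result.

\begin{prop}\label{dev}
Under Conditions \ref{class} and \ref{pilot}, there is an event $\cE$ with $\Pr(\cE)\ge1-C/n$ and the following property. For every integer $1\le t\le n$ and every $g\in\mathbb R^n$ that is a function of $\X$,
\[
\Pr\Big\{\cE,\ g\text{ is $t$-regular},\ |\hat\psi_t(g)-\psi(g)|>C(\sqrt{t/n}+\eta)\Big\}\le10e^{-t}.
\]
The constants do not depend on $C_1$.
\end{prop}

\begin{remark}
The term $\eta$ does not grow with $t$, and $\cE$ does not depend on $g$. A union bound over $p^{O(k)}$ directions therefore costs $\sqrt{k\ell}$ and leaves $\eta$ unchanged. The split $F$ is drawn after conditioning on the data, which is why $g$ may involve $\hat\Sigma_{TT}^{-1}$ even when $|T|$ is of order $n/\log p$.
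\end{remark}

\section{Rates of convergence under limited computation}

\subsection{Convex estimators}

For $1\le k\le s_\beta$, let $\tilde\beta_k$ minimize $\|\beta\|_1$ over $(\beta,\xi)\in\mathbb R^p\times\mathbb R^n$ subject to
\begin{gather}
|\hat\psi_{t_k}(\X a)-a^T\hat\Sigma\beta|\le\lambda_k\quad\text{for all }a\in\cN_k,\label{con1}\\
\|n^{-1}\X^T(\Gamma-\xi-\X\beta)\|_\infty\le C_1\sqrt\ell,\qquad \|\xi\|_{n,2}\le C_1\sqrt\eta .\label{con2}
\end{gather}
Set $\tilde\beta_k=0$ if the program is infeasible. This variant of the Dantzig selector \citep{ct} requires $p^{O(k)}$ convex programs, each of size at most $p^{O(k)}$.

\begin{thm}\label{convex}
Under Conditions \ref{class} and \ref{pilot}, with probability at least $1-C/n$,
\[
\|\tilde\beta_k-\beta_0\|_2\le C\Big[\sqrt{s_\beta\ell}+\min\Big\{\sqrt\eta,\ \sqrt{s_\beta/k}\;\eta\Big\}\Big].
\]
\end{thm}

\begin{remark}\label{polysel}
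With \eqref{lasso}, the choice $k=1$ is already minimax if $s_\alpha\lesssim\sqrt{n/\log p}$ or $s_\alpha\lesssim s_\beta$. The proof also gives $\|\hat\Sigma(\tilde\beta_1-\beta_0)\|_\infty\le2\lambda_1$. Suppose that $\|\hat\Sigma v\|_\infty\ge\kappa_\infty\|v\|_\infty$ whenever $\|v\|_1\le2\|v_{M_\beta}\|_1$. Then thresholding $\tilde\beta_1$ at $2\lambda_1/\kappa_\infty$ recovers the signs when $\beta_{\min}>4\lambda_1/\kappa_\infty$.
\end{remark}

\subsection{Computational lower bounds}

We use two restricted models of computation. A statistic has \emph{order} $D$ if it is a sum of square-integrable functions, each depending on at most $D$ observations \citep{brennan}. This covers polynomials of degree $D$ and $U$-statistics of order $D$. Degree $k\log p$ is the usual proxy for running time about $p^k$, up to logarithms in the exponent \citep{kwb}.

A \emph{statistical query algorithm of level $k$} adaptively chooses at most $p^k$ functions $f(X,A,Y)\in[0,1]$. For each, it receives from an oracle a number within
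\begin{equation}\label{tol}
\sqrt{k\ell\,\Var_Pf}+k\ell
\end{equation}
of $\E_Pf$, where $P$ is the true law \citep{feldman,wgl}. Up to a constant, \eqref{tol} is the accuracy that Bernstein's inequality gives simultaneously for $p^k$ sample means.

\begin{thm}\label{comp}
In the setting of Theorem \ref{lower}, let $n\to\infty$ and $1\le k\le\min(s_\beta,s_\alpha^2\ell)$. Put
\[
r_k=\min\Big\{\sqrt{s_\alpha\ell/\log n},\ \sqrt{s_\beta/k}\;s_\alpha\ell\Big\}.
\]
There are an absolute constant $\gamma>0$, a law $Q\in\cP$ with $\beta_0=0$, and a prior on laws $P_\vartheta\in\cP$ with $\|\beta_0\|_2=2\gamma r_k$, such that the following hold.
\begin{enumerate}
\item[(a)] Uniformly over statistics $f$ of the $2n$ observations that have order at most $k\log p$,
\[
|\E_\vartheta\E_{P_\vartheta}f-\E_Qf|\le o(1)\sqrt{\Var_Qf}.
\]
\item[(b)] For large $n$, every statistical query algorithm of level $k$ has $L_2$ error at least $\gamma r_k$ with probability at least $1/3$, for one of these laws and some oracle satisfying \eqref{tol}.
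\end{enumerate}
\end{thm}

\begin{remark}
Take $\eta\asymp s_\alpha\ell$. If $k>s_\alpha^2\ell$, the bound in Theorem \ref{convex} is $O(\sqrt{s_\beta\ell})$, which is optimal by Theorem \ref{lower}. Otherwise its second term matches $r_k$ up to $\sqrt{\log n}$, and up to a constant when $s_\alpha s_\beta\ell\log n\le k$. For $p=n^3$, $s_\alpha\asymp n^{2/3}$ and $s_\beta\asymp n^{1/3}$, the rate is $n^{-1/6}k^{-1/2}$ up to logarithms. It moves from the order $n^{-1/6}$ of both \eqref{old1} and \eqref{old2} to the minimax order $n^{-1/3}$ as $k$ increases to $s_\beta$.
\end{remark}

\begin{remark}
Theorem \ref{comp} is unconditional for the two classes it names. For general algorithms it is evidence of hardness and not a proof. We do not claim that $\tilde\beta_k$ belongs to either class.
\end{remark}

\section{Evaluation of value function}

Let $\mathcal V(\beta)=\E\{h_0(X)+X^T\beta_0I(X^T\beta>0)\}$ be the mean response under the regime indexed by $\beta$. We use a margin condition of the kind in \citet{qian}.

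\begin{coro}
Assume Condition \ref{class} and $\Pr(0<|X^T\beta_0|\le u)\le Ku$ for all $u>0$. With $\hat\alpha$ from \eqref{lasso}, with probability at least $1-C/n$,
\[
\mathcal V(\beta_0)-\mathcal V(\hat\beta)\le C\{s_\beta\ell+(s_\alpha\ell)^2\}\log n .
\]
\end{coro}

\begin{proof}
Let $\Delta=\hat\beta-\beta_0$ and $r=\sqrt{s_\beta\ell}+s_\alpha\ell$, so that $\|\Delta\|_2\le Cr$ by Theorem \ref{main}. For a new patient, the two regimes differ only if $|X^T\beta_0|\le|X^T\Delta|$, and the loss is then $|X^T\beta_0|$. The regret is therefore at most $Ku^2+\E_X\{|X^T\Delta|I(|X^T\Delta|>u)\}$. For $u$ a large multiple of $r\sqrt{\log n}$, Condition \ref{class}(i) bounds the second term by $Cr/n\le Cr^2$.
\end{proof}

\section{Conclusion}

We have found the minimax rate and the sharp order of the selection threshold for a sparse treatment regime with an unrestricted baseline. Estimating the propensity score costs $s_\alpha\log p/n$ in both, however many variables enter the regime. In the restricted models of Section 4, the cost in $L_2$ can be polynomially larger.

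Our tuning parameters depend on $K$ and on upper bounds for the sparsities, and we have not studied adaptation. It also remains open whether the selection threshold can be reached in polynomial time without the design condition in Remark \ref{polysel}, and whether the factor $\sqrt{\log n}$ in Theorem \ref{comp} can be removed.

\appendix

\section{Technical lemmas}

Condition \ref{class} is assumed throughout. The first lemma uses the small-ball method of \citet{mendelson}.

\begin{lemma}\label{lemsb}
There are $\kappa,\kappa'\in(0,1)$, depending only on $K$, and an event $\cE_1$ of probability at least $1-1/n$ on which the following holds. For every unit vector $v$ with $\sqrt\ell\|v\|_1\le\kappa'$, at least $2\kappa n$ indices $i\le n$ satisfy
\[
\kappa\le|x_i^Tv|\le1/\kappa,\qquad |x_i^T\alpha_0|\le1/\kappa .
\]
Consequently, on $\cE_1$,
\begin{equation}\label{re}
\frac1n\sum_{i\notin D}(x_i^Tv)^2\ge\kappa^3\|v\|_2^2\quad\text{whenever }\sqrt\ell\|v\|_1\le\kappa'\|v\|_2\text{ and }|D|\le\kappa n .
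\end{equation}
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality and the sub-Gaussian tail bound, we can choose $\kappa<1/4$ such that, for all unit $v$,
\[
\Pr\{2\kappa\le|X^Tv|\le1/(2\kappa),\ |X^T\alpha_0|\le1/\kappa\}\ge4\kappa .
\]
Let $\varphi:\mathbb R\to[0,1]$ be $\kappa^{-1}$-Lipschitz, equal to one when $2\kappa\le|u|\le1/(2\kappa)$, and zero unless $\kappa\le|u|\le1/\kappa$. Put $f_v(x)=\varphi(x^Tv)I(|x^T\alpha_0|\le1/\kappa)$, so that $\E f_v\ge4\kappa$. With Rademacher signs $\sigma_i$, symmetrization and contraction give
\[
\E\sup_v\Big|\frac1n\sum_if_v(x_i)-\E f_v\Big|\le\frac{4\kappa'}{\kappa\sqrt\ell}\,\E\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty\le\frac{C\kappa'}{\kappa}.
\]
Choose $\kappa'$ to make this at most $\kappa$. By the bounded differences inequality, the supremum exceeds $2\kappa$ with probability at most $e^{-2\kappa^2n}$. This is at most $1/n$ because $\log n/n\le c_0$.
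\end{proof}

We take $c_0$ so small that $4\sqrt{c_0}\le\kappa'$.

\begin{lemma}\label{lemlasso}
The estimator \eqref{lasso} satisfies Condition \ref{pilot} with $\eta=Cs_\alpha\ell$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the unpenalized loss and $\lambda=C_0\sqrt\ell$. The coordinates of $\nabla\mathcal L(\alpha_0)$ are averages of centered sub-Gaussian variables, so $\|\nabla\mathcal L(\alpha_0)\|_\infty\le\lambda/2$ with probability at least $1-1/p$. Suppose also that the event of Lemma \ref{lemsb} holds for the second half of the sample.

If $\hat\alpha\neq\alpha_0$, write $\hat\alpha-\alpha_0=rv$ with $r>0$ and $\|v\|_2=1$. Let $M=\supp(\alpha_0)$ and $B(u)=\mathcal L(\alpha_0+uv)-\mathcal L(\alpha_0)-uv^T\nabla\mathcal L(\alpha_0)$. Optimality of $\hat\alpha$ gives
\[
0\le B(r)\le\tfrac12\lambda r(3\|v_M\|_1-\|v_{M^c}\|_1).
\]
Hence $\|v\|_1\le4\sqrt{s_\alpha}$ and $B(r)\le\frac32\lambda r\sqrt{s_\alpha}$. Lemma \ref{lemsb} gives $B''\ge2\kappa^3\pi'(2/\kappa)$ on $[0,1]$, so by convexity $B(r)\ge c\min(r^2,r)$. For small $c_0$ it follows that $r\le C\sqrt{s_\alpha\ell}$ and $r\|v\|_1\le Cs_\alpha\sqrt\ell$.
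\end{proof}

\begin{lemma}\label{lemreg}
There is $L$, depending only on $K$, such that the following hold for $1\le t\le n$ and fixed $a$ with $\|a\|_2\le2$.
\begin{enumerate}
\item[(a)] $\Pr(\X a\text{ is not $t$-regular})\le2e^{-t}$.
\item[(b)] For fixed $T\supset\supp(a)$ with $|T|\le2s_\beta$, $\Pr\{\cE_1,\ g(T,a)\text{ is not $t$-regular}\}\le2e^{-t}$.
\item[(c)] Every $t$-regular $g$ satisfies $\|g^{[t]}\|_{n,20}\le C$ and $\|g-g^{[t]}\|_{n,4/3}\le C\sqrt{t/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|D|=m$, and let $b$ be fixed with $\|b\|_2\le b_0$. Condition \ref{class}(i) and Markov's inequality give
\begin{equation}\label{rows}
\Pr\Big\{\sum_{i\in D}(x_i^Tb)^2>3K^2b_0^2\,m\log(en/m)\Big\}\le2^m(en/m)^{-3m}.
\end{equation}
There are at most $(en/m)^m$ such sets $D$. Summing over them and over $m\ge t$ gives at most $\sum_{m\ge t}e^{-m}\le2e^{-t}$.

(b) Let $g=g(T,a)$. On $\cE_1$, \eqref{re} gives $\|g\|_2^2=na_T^T\hat\Sigma_{TT}^{-1}a_T\le4\kappa^{-3}n$. This settles all $m>\kappa n$ if $L\ge4\kappa^{-4}$.

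For $|D|=m\le\kappa n$, let $Z$ be the submatrix of $\X$ with rows $D$ and columns $T$, and let $G=\hat\Sigma_{TT}-Z^TZ/n$. The event $\{G\succeq\kappa^3I\}$ contains $\cE_1$ and depends only on the rows outside $D$. On this event,
\[
g_D=(I+ZG^{-1}Z^T/n)^{-1}ZG^{-1}a_T,\qquad\text{so}\qquad\|g_D\|_2\le\|ZG^{-1}a_T\|_2 .
\]
Condition on the rows outside $D$ and apply \eqref{rows} with $b=G^{-1}a_T$ and $b_0=2\kappa^{-3}$. Then sum as in (a).

(c) For $m\ge t$, the $m$th largest $g_i^2$ is at most $L\log(en/m)$. Thus $\|g^{[t]}\|_{n,20}^{20}\le L^{10}\int_0^1\log^{10}(e/u)\,du$. By H\"older's inequality,
\[
\|g-g^{[t]}\|_{n,4/3}\le(t/n)^{1/4}\|g-g^{[t]}\|_{n,2}\le(t/n)^{3/4}\sqrt{L\log(en/t)}\le C\sqrt{t/n}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{dev}}

\textit{Step 1: the event $\cE$.} Let $\delta=\alpha_0-\hat\alpha$, $d_i=x_i^T\delta$, $\pi_i=\pi(x_i^T\alpha_0)$ and
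\[
\Gamma_i^0=S_iY_i(1+e^{-S_ix_i^T\alpha_0}),\qquad\zeta_i=\Gamma^0_i-x_i^T\beta_0,\qquad\bar\zeta_i=\{\E(\zeta_i^2\mid x_i)\}^{1/2}.
\]
Model \eqref{model} gives $\E(\zeta_i\mid x_i)=0$. Since $U_i=S_i(1+e^{-S_ix_i^T\hat\alpha})$, we have $\Gamma_i-\Gamma_i^0=S_iR_i(1-e^{-S_id_i})$. We also have $|\pi''|\le\pi'$ and $\pi'(u+d)\le\pi'(u)e^{|d|}$. Taylor's theorem therefore yields
\begin{align}
\Gamma_i&=x_i^T\beta_0+\zeta_i+R_id_i+q_i,& |q_i|&\le|R_i|d_i^2e^{|d_i|},\label{exp1}\\
U_i&=(A_i-\pi_i)/w_i+d_i+q_i',& |q_i'|&\le d_i^2e^{|d_i|}.\label{exp2}
\end{align}

Put $t_0=\lceil2\log p\rceil$. Let $\cE$ be the event on which $\cE_1$ and the inequality in Condition \ref{pilot} hold, every column $x^j$ is $t_0$-regular, and
\begin{gather}
\|R\|_{n,5}+\|\zeta\|_{n,4}+\|\bar\zeta\|_{n,4}+\|1/w\|_{n,4}+\|\X\beta_0\|_{n,4}\le C,\label{mom1}\\
\|q\|_{n,2}+\|q'\|_{n,2}\le C\|\delta\|_2^2,\qquad\|\Gamma-\Gamma^0\|_{n,2}\le C\|\delta\|_2.\label{mom2}
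\end{gather}
To bound its probability, condition on $\hat\alpha$ with $\|\delta\|_2\le1$. If $\delta=0$, \eqref{mom2} is trivial. Every fixed moment of $e^{|x_i^T\hat\alpha|}$, $e^{|x_i^T\alpha_0|}$, $e^{|d_i|}$ and $|d_i|/\|\delta\|_2$ is bounded. By $\E Y^{12}\le K^{12}$ and the inequalities of H\"older and Jensen, all the variables in \eqref{mom1} and \eqref{mom2} have bounded tenth moments, after division by the stated powers of $\|\delta\|_2$. The displayed norms involve powers of at most five, so by Chebyshev's inequality these bounds fail with probability at most $C/n$. By Lemma \ref{lemreg}(a), column regularity fails with probability at most $2/p$. Hence $\Pr(\cE)\ge1-C/n$.

Write $\bar g=g^{[t]}$, and let $\cE_g$ be the event that $\cE$ holds and $g$ is $t$-regular.

\medskip
\textit{Step 2: the two noise terms.} We use the self-normalization argument of \citet{bt}. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It implies that, for every real $u$,
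\[
\E\Big[\exp\Big\{u\sum_i\bar g_i\zeta_i-\frac{u^2}2\sum_i\bar g_i^2(\zeta_i^2+\bar\zeta_i^2)\Big\}\Bigm|\X\Big]\le1 .
\]
On $\cE_g$, the second sum is at most $Cn$ by \eqref{mom1} and Lemma \ref{lemreg}(c). Taking $u=\pm\sqrt{t/n}$ and applying Markov's inequality gives
\begin{equation}\label{noise1}
\Pr\big(\cE_g,\ |n^{-1}\bar g^T\zeta|>C\sqrt{t/n}\big)\le2e^{-t}.
\end{equation}

For a given split, $\omega$ is a function of $\X$, $\hat\alpha$, $F$ and $(A_i,Y_i)_{i\notin F}$. Given these, the $A_i$ with $i\in F$ are independent Bernoulli$(\pi_i)$ variables. By Hoeffding's inequality,
\begin{equation}\label{noise2}
\Big|\frac1n\sum_{i\in F}\frac{\omega_i(A_i-\pi_i)}{w_i}\Big|\le\|\omega\|_{n,4}\|1/w\|_{n,4}\sqrt{t/n}
\end{equation}
holds for all $8t+1$ splits, except with probability $2(8t+1)e^{-2t}\le7e^{-t}$.

\medskip
\textit{Step 3: most splits are balanced.} Condition on data in $\cE_g$, and put $f=\bar g\circ R$. Then $\|f\|_{n,4}\le\|\bar g\|_{n,20}\|R\|_{n,5}\le C$. Let $\sigma_i=1$ for $i\in F$ and $\sigma_i=-1$ otherwise, and define $H_F=n^{-1}\sum_i\sigma_if_ix_i$.

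In the $j$th coordinate of $H_F$, the $t_0$ largest entries of $x^j$ contribute at most
\[
\|f\|_{n,4}\|x^j-(x^j)^{[t_0]}\|_{n,4/3}\le C\sqrt\ell .
\]
The rest is a Rademacher average whose coefficients satisfy $\|f\circ(x^j)^{[t_0]}\|_{n,2}\le C$. By Hoeffding's inequality and a union bound over $j$, we have $\|H_F\|_\infty\le C\sqrt\ell$ with probability at least $3/4$ over $F$. Call such a split good. By Hoeffding's inequality again, more than half of the $8t+1$ splits are good, except with probability $e^{-t}$.

For a good split, the candidate $\omega_i=f_iI(i\in F)$ gives \eqref{balance} a value at most $\|f\|_{n,4}+\ell^{-1/2}\|H_F\|_\infty\le C$. Let $b_F$ be the vector inside the supremum norm in \eqref{balance}, evaluated at the minimizer. It follows that
\begin{equation}\label{good}
\|\omega\|_{n,4}\le C,\qquad\|b_F\|_\infty\le C\sqrt\ell .
\end{equation}

\medskip
\textit{Step 4: the error of a good split.} Note that $n^{-1}\sum_if_ix_i-2n^{-1}\sum_{i\in F}\omega_ix_i=H_F-2b_F$. By \eqref{exp1} and \eqref{exp2},
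\begin{align*}
\hat\psi_F-\psi(g)={}&\frac1n(\bar g-g)^T\X\beta_0+\frac1n\bar g^T\zeta-\frac2n\sum_{i\in F}\frac{\omega_i(A_i-\pi_i)}{w_i}\\
&+(H_F-2b_F)^T\delta+\frac1n\bar g^Tq-\frac2n\omega^Tq' .
\end{align*}
Work on $\cE_g$, outside the exceptional events above, and let $F$ be good. The three terms in the first line are at most $C\sqrt{t/n}$ in absolute value. This follows from Lemma \ref{lemreg}(c) and \eqref{mom1} for the first, from \eqref{noise1} for the second, and from \eqref{mom1}, \eqref{noise2} and \eqref{good} for the third. By \eqref{mom2} and \eqref{good}, the second line is at most $C(\sqrt\ell\|\delta\|_1+\|\delta\|_2^2)\le C\eta$ in absolute value. A majority of the splits satisfy this bound, so their median does too. The exceptional probabilities sum to at most $10e^{-t}$. \qed

\section{Proof of Theorem \ref{main}}

We first record two properties of $\cN_k$. If $a\in\cN_k$, then $\sqrt k\,a$ is an integer vector with $L_1$ norm at most $3k/2$. Hence $|\cN_k|\le(2p+1)^{3k/2}\le p^{3k}$. Next, for every $h\in\mathbb R^p$,
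\begin{equation}\label{net}
\|h\|_{(k)}\le2\max\{a^Th:a\in\cN_k,\ \supp(a)\subset\supp(h)\}.
\end{equation}
To see this for $h\ne0$, let $D$ attain $\|h\|_{(k)}$ and round $h_D/\|h_D\|_2$ to the nearest point $a$ of $k^{-1/2}\mathbb Z^p$. The rounding error has norm at most $1/2$, so $a\in\cN_k$ and $a^Th\ge\|h_D\|_2/2$.

\medskip
\textit{Step 1: the truth is admissible.} For small $c_0$ we have $t_k\le n$ for all $k\le2s_\beta$. On $\cE_1$, if $T\supset M_\beta\cup\supp(a)$ and $|T|\le2s_\beta$, then
\[
\psi\{g(T,a)\}=a_T^T\hat\Sigma_{TT}^{-1}\hat\Sigma_{TT}\beta_{0,T}=a^T\beta_0 .
\]
For $M=M_\beta$ and a given $k$, there are at most $(p+1)^kp^{3k}\le p^{5k}$ pairs $(T,a)$ in \eqref{adm}. By Proposition \ref{dev} and Lemma \ref{lemreg}(b), for $C_1$ large, $(M_\beta,\beta_0)$ is admissible except with probability
\[
\Pr(\cE^c)+\sum_{k\ge1}12p^{5k}e^{-t_k}\le C/n .
\]

\medskip
\textit{Step 2: comparison with the estimator.} Suppose that $(M_\beta,\beta_0)$ is admissible, so that $|\hat M|\le|M_\beta|$. Put
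\[
\Delta=\hat\beta-\beta_0,\qquad T=\hat M\cup M_\beta,\qquad m=|M_\beta\setminus\hat M| .
\]
There is nothing to prove if $T$ is empty. Otherwise $|T|\le2s_\beta$, $|T\setminus\hat M|=m$ and $|T\setminus M_\beta|\le m$. For $\max(m,1)\le k\le2s_\beta$, both pairs therefore satisfy \eqref{adm} with this same $T$. Thus $|a^T\Delta|\le2\lambda_k$ for all $a\in\cN_k$ supported in $T$, and \eqref{net} gives
\begin{equation}\label{topk}
\|\Delta\|_{(k)}\le4\lambda_k,\qquad\max(m,1)\le k\le2s_\beta .
\end{equation}
The choice $k=2s_\beta$ proves (c).

If $m\ge1$, then $\Delta=-\beta_0$ on $M_\beta\setminus\hat M$, and the choice $k=m$ gives
\[
\sqrt m\,\beta_{\min}\le4C_1(\sqrt{m\ell}+\eta).
\]
Under the assumption of (b), this implies $m\le(8C_1\eta/\beta_{\min})^2$. Since $m\le s_\beta$ and $|\hat M\triangle M_\beta|\le2m$, part (b) follows. Under the assumption of (a), the inequality is impossible. Hence $m=0$ and $\hat M=M_\beta$. We may then take $k=1$ in \eqref{topk} to get $\|\Delta\|_\infty\le4\lambda_1<\beta_{\min}$, which proves (a). \qed

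\section{Proof of Theorem \ref{lower}}\label{applower}

\textit{Step 1: a family of laws.} Write $X=(1,W^T,V^T)^T$, where $W$ and $V$ have dimensions $p_1=\lfloor(p-1)/2\rfloor$ and $p_2=p-1-p_1$. Fix unit vectors $u,v$ and numbers $\epsilon,\rho\in(0,1/2]$. Let $V$ have a law under which $r=\rho v^TV$ satisfies $|r|\le1/2$. Independently draw a uniform sign $S=2A-1$, $G\sim N(0,I_{p_1})$ and $Z\sim N(0,1)$. Set
\begin{equation}\label{hard}
W=\epsilon Su+G,\qquad Y=r\,u^TG+\sqrt{1-r^2}\,Z .
\end{equation}
By Bayes' formula and the identity $u^TG=u^TW+\epsilon-2\epsilon A$, model \eqref{model} holds exactly, with
\[
X^T\alpha_0=2\epsilon u^TW,\quad X^T\beta_0=-2\epsilon\rho\,v^TV,\quad h_0(X)=r(u^TW+\epsilon),\quad e=\sqrt{1-r^2}\,Z .
\]
Moreover, $Y\sim N(0,1)$.

Under the null law $Q$, the variables $S,W,V,Y$ are independent, $S$ is a uniform sign, and $W$ and $Y$ are standard normal. This law has $\alpha_0=\beta_0=0$. The law of $V$ is specified in each application. Let $\Lambda(u,r)$ be the conditional density of $(W,Y)$ given $(S,V)$ in \eqref{hard}, divided by the standard normal density.

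\begin{lemma}\label{leminner}
For unit vectors $u,u'$ with $a=u^Tu'$, and $|r|,|r'|\le1/2$,
\[
\E_Q\{\Lambda(u,r)\Lambda(u',r')\mid S,V\}=\Psi(a,rr'),\qquad\Psi(a,y)=\frac1{1-ay}\exp\Big(\frac{a\epsilon^2}{1-ay}\Big).
\]
\end{lemma}

\begin{proof}
Let $f_{m,r}$ be the bivariate normal density with mean $(m,0)$, unit variances and correlation $r$. Then $\Lambda(u',r')$ equals $f_{\epsilon S,r'}/f_{0,0}$ evaluated at $(u'^TW,Y)$. Under \eqref{hard} with parameters $(u,r)$, this pair has conditional density $f_{a\epsilon S,ar}$. The required expectation is thus $\int f_{a\epsilon S,ar}f_{\epsilon S,r'}/f_{0,0}$.

An orthogonal change of coordinates turns $f_{m,r}$ into the product of the densities of $N(m/\sqrt2,1+r)$ and $N(m/\sqrt2,1-r)$. Let $\phi_j$ be the $N(\mu_j,1+\tau_j)$ density, with $|\tau_j|<1$, and let $\phi$ be the standard normal density. Completing the square gives
\[
\int\frac{\phi_1\phi_2}{\phi}=(1-\tau_1\tau_2)^{-1/2}\exp\Big\{\frac{2\mu_1\mu_2+\tau_2\mu_1^2+\tau_1\mu_2^2}{2(1-\tau_1\tau_2)}\Big\}.
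\]
Take $\mu_1=a\epsilon S/\sqrt2$ and $\mu_2=\epsilon S/\sqrt2$, and multiply the two cases $(\tau_1,\tau_2)=\pm(ar,r')$.
\end{proof}

\textit{Step 2: the prior.} Choose $s_\alpha$ disjoint blocks of $\lfloor p_1/s_\alpha\rfloor$ coordinates. Let $u$ equal $s_\alpha^{-1/2}$ at one uniformly chosen coordinate in each block, and zero elsewhere. For independent draws, $u^Tu'=N_1/s_\alpha$, where $N_1$ is binomial with mean $s_\alpha/\lfloor p_1/s_\alpha\rfloor\le Cp^{-1/3}$. Hence
\begin{equation}\label{overlap}
\E p^{N_1/4}\le\exp(Cp^{-1/12})=1+o(1).
\end{equation}

\medskip
\textit{Step 3: the term $s_\alpha\ell$.} Fix a unit vector $v$ with $\|v\|_0\le s_\beta$. Under both $Q$ and \eqref{hard}, let $V=\sigma v+(I-vv^T)G'$, where $\sigma$ is a uniform sign and $G'$ is an independent standard normal vector. Take $\epsilon^2=\rho^2=s_\alpha\ell/24$. Then $r^2=\epsilon^2$, so $e$ is Gaussian and independent of $(X,A)$. All these laws have $\E XX^T\succeq I$ and an absolutely bounded sub-Gaussian norm, so they belong to $\cP$.

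For $0\le a\le1$ we have $\Psi(a,\epsilon^2)\le e^{3a\epsilon^2}$. The chi-square divergence between the mixture over $u$ of the $2n$-fold product laws and $Q^{\otimes2n}$ is therefore
\[
\E\Psi(N_1/s_\alpha,\epsilon^2)^{2n}-1\le\E p^{N_1/4}-1=o(1).
\]
For large $n$, every test between $\beta_0=0$ and $\beta_0=-(s_\alpha\ell/12)(0,0,v^T)^T$ thus errs with probability at least $1/3$ under one of these laws.

Taking $v$ to be a coordinate vector proves (a) for $d\le s_\alpha\ell/12$, and proves (c) with radius $s_\alpha\ell/24$. For (b) we may assume $j\ge1$. Take $v$ with $j$ entries equal to $j^{-1/2}$, so that both hypotheses lie in $\cP_d$. Their supports differ in $j$ places, and no set is at distance less than $j/2$ from both. This proves (b).

\medskip
\textit{Step 4: the remaining terms.} Take $\alpha_0=0$, $h_0=0$, and independent standard normal errors and nonconstant covariates. For coefficient vectors with zero intercept, the Kullback--Leibler divergence between the laws of the sample is $n\|\beta-\beta'\|_2^2/2$. By the sparse Varshamov--Gilbert bound \citep[Lemma 4.10]{massart}, there are at least $\exp(cs_\beta\log p)$ vectors in $\{0,1\}^{p-1}$ with $s_\beta$ ones and mutual Hamming distance at least $s_\beta/2$. Multiply them by $c'\sqrt\ell$. The divergences are then at most $c'^2s_\beta\log p$. For small $c'$, Fano's inequality shows that any rule misidentifies one of these vectors with probability at least $1/2$. This proves (a) for $d\le c'\sqrt\ell$, and proves (c) with radius $c\sqrt{s_\beta\ell}$. Combining this with Step 3 completes the proof. \qed

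\section{Proof of Theorem \ref{convex}}

\textit{Step 1: feasibility.} We check that $(\beta_0,\xi_0)$, with $\xi_0=\Gamma-\Gamma^0$, is feasible with probability at least $1-C/n$. Since $\psi(\X a)=a^T\hat\Sigma\beta_0$, constraint \eqref{con1} follows from Proposition \ref{dev}, Lemma \ref{lemreg}(a) and a union bound over $\cN_k$. The bound on $\xi_0$ follows from \eqref{mom2}. Finally, $\Gamma-\xi_0-\X\beta_0=\zeta$, and
\[
|n^{-1}\zeta^Tx^j|\le|n^{-1}\zeta^T(x^j)^{[t_0]}|+\|\zeta\|_{n,4}\|x^j-(x^j)^{[t_0]}\|_{n,4/3}.
\]
By \eqref{noise1} and Lemma \ref{lemreg}(c), on $\cE$ this is at most $C\sqrt\ell$ for all $j$, except with probability $2/p$.

\medskip
\textit{Step 2: the two bounds.} Let $\Delta=\tilde\beta_k-\beta_0$. Since $\|\tilde\beta_k\|_1\le\|\beta_0\|_1$, we have $\|\Delta\|_1\le2\|\Delta_{M_\beta}\|_1\le2\sqrt{s_\beta}\|\Delta\|_2$. By \eqref{re}, $\|\X\Delta\|_{n,2}^2\ge\kappa^3\|\Delta\|_2^2$.

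Subtracting the constraints \eqref{con2} for the two feasible points gives
\[
\|\X\Delta\|_{n,2}^2\le2C_1\sqrt\ell\,\|\Delta\|_1+2C_1\sqrt\eta\,\|\X\Delta\|_{n,2}.
\]
Hence $\|\Delta\|_2\le C(\sqrt{s_\beta\ell}+\sqrt\eta)$.

Subtracting the constraints \eqref{con1} gives $|a^T\hat\Sigma\Delta|\le2\lambda_k$ on $\cN_k$, so $\|\hat\Sigma\Delta\|_{(k)}\le4\lambda_k$ by \eqref{net}. Sort the coordinates of $\Delta$ by decreasing absolute value and group them into consecutive blocks $D_1,D_2,\dots$ of size $k$. Then $\|\Delta_{D_{j+1}}\|_2\le\|\Delta_{D_j}\|_1/\sqrt k$, and
\[
\kappa^3\|\Delta\|_2^2\le\Delta^T\hat\Sigma\Delta\le4\lambda_k\sum_j\|\Delta_{D_j}\|_2\le4\lambda_k\big(1+2\sqrt{s_\beta/k}\big)\|\Delta\|_2 .
\]
As $k\le s_\beta$, this gives $\|\Delta\|_2\le C(\sqrt{s_\beta\ell}+\sqrt{s_\beta/k}\,\eta)$. \qed

\section{Proof of Theorem \ref{comp}}

Constants in this proof are absolute and do not depend on $\gamma\le1/24$.

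\medskip
\textit{Step 1: pairwise correlations.} Use \eqref{hard} with
\[
\epsilon^2=\gamma s_\alpha\ell,\qquad\rho^2=\gamma\min\{1/\log n,\ s_\alpha s_\beta\ell/k\},
\]
so that $\|\beta_0\|_2=2\epsilon\rho=2\gamma r_k$. Draw $u$ as in Appendix \ref{applower}, and draw $v$ independently in the same way with $s_\beta$ blocks. Put $\vartheta=(u,v)$.

Under $Q$, let $V$ be standard normal. Under $P_\vartheta$, let it be standard normal conditioned on $\mathcal G_v=\{|\rho v^TV|\le1/2\}$. The truncation level $1/(2\rho)$ is at least one, so these laws belong to $\cP$. Also $\iota=Q(\mathcal G_v^c)\le2e^{-1/(8\rho^2)}\le n^{-2}$. The likelihood ratio of one observation is
\[
\Lambda_\vartheta=I(\mathcal G_v)\Lambda(u,\rho v^TV)/(1-\iota).
\]

For independent $\vartheta,\vartheta'$, let $\chi=\E_Q(\Lambda_\vartheta\Lambda_{\vartheta'})-1$. Write $a=u^Tu'=N_1/s_\alpha$, $b=v^Tv'=N_2/s_\beta$ and $N=N_1+N_2$. As in \eqref{overlap}, $\E p^{N/4}=1+o(1)$. Put $\bar r=\rho v^TV\,I(\mathcal G_v)$, and define $\bar r'$ similarly. Since $\Psi$ is bounded for $0\le a\le1$ and $|y|\le1/4$, Lemma \ref{leminner} gives $|\chi|\le C$ and
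\[
\chi=\E_Q\Psi(a,\bar r\bar r')-1+O(n^{-2}).
\]
On the same range, Taylor's theorem gives $|\Psi(a,y)-1-a\epsilon^2-ay|\le Ca^2(\epsilon^4+y^2)$.

The variables $\bar r$ and $\bar r'$ are the same centered function of two standard normals with correlation $b\ge0$. If this function has normalized Hermite coefficients $c_j$, then
\[
0\le\E_Q\bar r\bar r'=\sum_{j\ge1}c_j^2b^j\le b\rho^2 .
\]
Also $\E_Q(\bar r\bar r')^2\le3\rho^4$. Using $\epsilon^2,\rho^2\le\gamma$ and $s_\alpha^{-2}\le\ell/k$, we obtain
\begin{equation}\label{chi}
|\chi|\le a\epsilon^2+ab\rho^2+C\gamma^2a^2+Cn^{-2}\le C\gamma\ell(N+N^2/k)+Cn^{-2}.
\end{equation}

\medskip
\textit{Step 2: low-order statistics.} Let $D=\lfloor k\log p\rfloor$ and $e_D(y)=\sum_{j\le D}y^j/j!$. For $x,y\ge0$ we have $e_D(x+y)\le e^xe_D(y)$. Since $j!\le D^j$ for $j\le D$, we also have $e_D(y)\le\sum_j(Dy)^j/(j!)^2\le e^{2\sqrt{Dy}}$.

The likelihood ratio of the mixture is $\E_\vartheta\prod_{i\le2n}[1+\{\Lambda_\vartheta(x_i,A_i,Y_i)-1\}]$. Expanding the product gives its Hoeffding decomposition. By \eqref{chi}, its projection on the statistics of order $D$ has squared norm
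\[
\sum_{j\le D}\binom{2n}{j}\E\chi^j\le\E\,e_D(2n|\chi|)\le e^{C/n}\,\E\exp(C\sqrt\gamma\,N\log p).
\]
For small $\gamma$ this is at most $e^{C/n}\E p^{N/4}=1+o(1)$. The term $j=0$ equals one, so the nonconstant part of the projection has norm $o(1)$. Part (a) follows from the Cauchy--Schwarz inequality.

\medskip
\textit{Step 3: statistical queries.} We follow the correlation argument of \citet{feldman}. For large $n$, Markov's inequality gives $\Pr(N>16k)\le2p^{-4k}$. For small $\gamma$ and large $n$, \eqref{chi} gives $|\chi|\le k\ell/16$ whenever $N\le16k$.

Fix a query $f$, and let $\sigma_f^2=\Var_Qf$. Let $\mathcal B$ be the set of $\vartheta$ with $\E_{P_\vartheta}f-\E_Qf>\sigma_f\sqrt{k\ell}/2$, and let $\mu$ be its prior mass. If $\sigma_f=0$, then $\mathcal B$ is empty because $P_\vartheta\ll Q$. Otherwise, apply the Cauchy--Schwarz inequality to $f-\E_Qf$ and $\E_\vartheta\{I(\vartheta\in\mathcal B)(\Lambda_\vartheta-1)\}$. This gives
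\[
\mu^2k\ell/4\le\E\{\chi\,I(\vartheta,\vartheta'\in\mathcal B)\}\le\mu^2k\ell/16+Cp^{-4k}.
\]
Since $k\ell\ge1/p$, we get $\mu\le Cp^{-3k/2}$.

The same argument applies to deviations of the other sign, and to $f_2=(f-\E_Qf)^2$, whose variance under $Q$ is at most $\sigma_f^2$. Outside prior mass $Cp^{-3k/2}$, therefore,
\[
|\E_{P_\vartheta}f-\E_Qf|\le\sigma_f\sqrt{k\ell}/2,\qquad|\E_{P_\vartheta}f_2-\sigma_f^2|\le\sigma_f\sqrt{k\ell}/2 .
\]
If $\sigma_f\le2\sqrt{k\ell}$, the first difference is at most $k\ell$. If not, these inequalities and $k\ell\le1$ give $\Var_{P_\vartheta}f\ge\sigma_f^2/2$. In both cases $\E_Qf$ is a valid answer under \eqref{tol}.

Let the oracle return $\E_Qf$ whenever this is valid, and the true mean otherwise. Fix the internal randomness of the algorithm. Under $Q$ it makes at most $p^k$ queries and returns some $\beta^*$. Outside prior mass $Cp^{-k/2}=o(1)$, it receives the same answers and returns the same $\beta^*$ under $P_\vartheta$. If $\|\beta^*\|_2\ge\gamma r_k$, its error under $Q$ is at least $\gamma r_k$. Otherwise its error under each of those $P_\vartheta$ is at least $\gamma r_k$. Averaging over the internal randomness, the failure probability under $Q$ and the prior average of the failure probabilities under $P_\vartheta$ sum to at least $1-o(1)$. This proves (b). \qed

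\end{document}
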